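# How Fast Must Sample Weights Converge? Exact Thresholds for Reweighting under Increasing Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained by gradient descent on the squared loss is known to reach nearly the same interpolator as empirical risk minimization (ERM) whenever its sample weights converge to positive limits. We determine how far this extends to the heavy-ball method with momentum $t/(t+c)$, $c>2$. We study bias-free one-hidden-layer tanh networks of width $m$, in NTK scaling with a zero-initialized output layer, and weights whose relative distance from their limit is at most $\zeta/t$. For almost every training set of at least two points in dimension at least two, an explicit constant $\kappa>0$ decides the outcome. If $\zeta\kappa<c-2$, then with high probability every such algorithm ends within $O(1/m)$ of ERM. If $\zeta\kappa>c-2$, then with high probability some such algorithm interpolates the data and ends a constant distance from ERM, however large the width. For the linearized model the threshold is $c$ instead of $c-2$. Between the two thresholds, reweighting cannot change the limit of the linearized model, yet it changes the limit of arbitrarily wide networks.

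## 1 Introduction

Reweighting the training samples is a standard way to protect minority groups. In overparameterized models its effect tends to fade as the training error vanishes (Byrd & Lipton, 2019; Sagawa et al., 2020).

The paper *Understanding overfitting in reweighting algorithms for worst-group performance* (Anonymous; see Zhai et al., 2023, for a later version) explains this in two steps. First, a linear model moves within the span of the data, and that span contains only one interpolator. Second, a wide network follows its linearization. Its Theorem 6 concludes that reweighting and ERM end within $O(m^{-1/4})$ of each other. The only requirement on the weights, its Assumption 1, is that they converge to positive limits. Any speed of convergence will do.

That theorem concerns plain gradient descent. The span argument applies equally to momentum methods, so one might expect the theorem to hold for them whenever the linear model converges. We show that it does not. For the momentum schedule $t/(t+c)$ and the shallow tanh networks of Section 2, Assumption 1 needs a rate. The critical rate is $1/t$, and we find the critical constant. For generic data and weights within relative distance $\zeta/t$ of their limit, the possibilities are as follows.

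| | Linearized model | Wide network |
|---|---|---|
| $\zeta\kappa<c-2$ | always reaches the ERM interpolator | always within $O(1/m)$ of ERM |
| $c-2<\zeta\kappa<c$ | always reaches the ERM interpolator | can interpolate at distance $\Omega(1)$ from ERM |
| $\zeta\kappa>c$ | can diverge | can interpolate at distance $\Omega(1)$ from ERM |

The counterexamples use no noise and no regularization. The learning rate can be arbitrarily small, the weights can converge to those of ERM, and the training risk decays polynomially, uniformly in the width. We also give a condition on the test distribution under which the new interpolator has strictly lower worst-group risk than ERM.

### 1.1 Related work

**Reweighting and momentum in wide networks.** The linearization of wide networks is due to Jacot et al. (2018) and Lee et al. (2019). Zhai et al. (2023) note that their bound for gradient descent improves to $O(m^{-1/2+\epsilon})$, and that the span argument applies to other first-order methods. Wang et al. (2021) and Bu et al. (2021) analyze momentum for wide networks with an unweighted loss. Papazov et al. (2024) show that momentum changes the interpolator of a diagonal linear network. In our setting ERM with momentum still reaches the kernel interpolator, and the departure is caused by the weights.

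**Resonance and drift.** The closest earlier work is Banman et al. (2022), who show that covariate shift can make momentum diverge through parametric resonance. Resonance from a perturbation of size $1/t$ goes back to von Neumann & Wigner (1929), and sharp constants are known for scalar Schrödinger equations (Atkinson & Everitt, 1978; Liu, 2021). Our linear theorem is a matrix analogue of those results. Its proof adapts Prüfer-type coordinates (Kiselev et al., 1998) and the averaging transformation of Harris & Lutz (1975). Oscillation across a manifold of minima is known to produce a force along it (Rubin & Ungar, 1957), and Caporali et al. (2026) use such oscillations to find flat minima. Our main contribution is the second threshold, $c-2$, at which wide networks separate from their linearization.

## 2 Preliminaries

We are given inputs $X=(x_1,\dots,x_n)$ in the unit ball $\mathbb B\subset\mathbb R^d$ and labels $Y\in\mathbb R^n$, with $n,d\ge2$. Write $\bar x=x/\sqrt d$ and $\sigma=\tanh$. We use the network of Anonymous with one hidden layer and no biases:
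$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(w_j^\top\bar x).$$
Initially $v_j=0$ and the $w_j$ are independent $\mathcal N(0,I_d)$ vectors. Both layers are trained. "With high probability" means with probability tending to one as $m\to\infty$.

The limiting tangent kernel is $k(x,x')=\mathbb E_w[\sigma(w^\top\bar x)\sigma(w^\top\bar x')]$. Put
$$\Theta=k(X,X),\qquad \alpha=\Theta^{-1}Y,\qquad f^*=k(\cdot,X)\alpha .$$

### 2.1 Reweighting algorithms with momentum

Fix $c>2$ and a learning rate $\eta\in(0,1]$. Let $f_t=f(\cdot;\theta_t)$ and $r_t=f_t(X)-Y$. The training risk is $|r_t|^2/(2n)$. A reweighting algorithm chooses a probability vector $q^{(t)}$ at each step, and the parameters follow the heavy-ball iteration (Polyak, 1964):
$$\theta_{t+1}=\theta_t+\rho_t(\theta_t-\theta_{t-1})-\eta\sum_i q_i^{(t)}r_{t,i}\nabla_\theta f(x_i;\theta_t),\qquad \rho_t=\frac t{t+c}.\tag{1}$$
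The choice $c=3$ gives the coefficients familiar from accelerated methods (Su et al., 2016). The algorithm may use the data, the width and the current parameters. ERM is (1) with uniform weights and the same initialization.

Fix a probability vector $q$ with positive entries, and let $Q=\operatorname{diag}(q)$. An algorithm has **budget** $\zeta\ge0$ if
$$|q_i^{(t)}/q_i-1|\le\zeta/t\qquad\text{for all } i \text{ and all } t\ge1 .$$
Such an algorithm satisfies Assumption 1 of Anonymous, at a speed that depends on neither the width nor the initialization.

### 2.2 The resonance constant

The matrix $E=\eta Q^{1/2}\Theta Q^{1/2}$ has trace less than one. If the inputs are nonzero and pairwise non-parallel, it is positive definite (Lemma 11). Write its eigenvalues as $2-2\cos\omega_k$ with $\omega_k\in(0,\pi/3)$, and let $o_k$ be orthonormal eigenvectors.

We call the training set **generic** if the following conditions hold, both for $q$ and for uniform weights.

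- (G1) The inputs are nonzero and pairwise non-parallel.
- (G2) The numbers $\omega_1,\dots,\omega_n,2\pi$ are linearly independent over $\mathbb Q$.
- (G3) All $\alpha_i$ and all $o_k^\top Q^{1/2}Y$ are nonzero.

**Proposition 1.** *For every $q$ and $\eta$, Lebesgue-almost every training set is generic.*

Let $P$ be the matrix with columns $\sqrt{2\tan(\omega_k/2)}\,o_k$, and let $\mathcal Z=\{g\in[-1,1]^n:q^\top g=0\}$. For $\psi\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, put $U_\psi=\operatorname{diag}(e^{\mathrm i\psi_k})$. For $z\in\mathbb C^n$, define
$$h(z)=\max_{g\in\mathcal Z}\sum_i g_i\operatorname{Im}\big[(Pz)_i^2\big],\qquad \kappa=\max_{|z|=1}\mathbb E_\psi\,h(U_\psi z),\tag{2}$$
where $\psi$ is uniform on $\mathbb T^n$. The function $h$ is continuous and nonnegative, and it is positive when $Pz=(e^{\mathrm i\pi/4},0,\dots,0)$. Hence $\kappa>0$.

For example, take orthogonal inputs and uniform $q$, so that $P$ is diagonal. The mean in (2) is then convex in $(|z_k|^2)_k$ and is maximized at a single mode. This gives
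$$\kappa=\tfrac4\pi\max_k\tan(\omega_k/2).$$

## 3 Implicit biases under increasing momentum

All theorems refer to the setting of Section 2. Their proofs are in Appendix A.

### 3.1 The linearized model

At infinite width, the linearized network is $f_t=k(\cdot,X)A_t$, where $A_0=0$ and
$$A_{t+1}=A_t+\rho_t(A_t-A_{t-1})-\eta\operatorname{diag}(q^{(t)})\,r_t .\tag{3}$$

**Theorem 2.** *Let the training set be generic. If $\zeta\kappa<c$, the linearized model converges to $f^*$ under every algorithm with budget $\zeta$. If $\zeta\kappa>c$, its training risk is unbounded under some algorithm with budget $\zeta$.*

The residual oscillates at the frequencies $\omega_k$. With constant weights its squared amplitude decays like $t^{-c}$. Weights that oscillate in step with it can raise this exponent by almost $\zeta\kappa$, and by no more than $\zeta\kappa$.

### 3.2 Wide neural networks

**Theorem 3.** *Let the training set be generic and $\zeta\kappa<c-2$. There is a constant $C$, independent of $m$, such that the following holds with high probability. Under ERM and under every algorithm with budget $\zeta$, the network converges to an interpolator, and*
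$$\sup_{x\in\mathbb B}|f_\infty(x)-f_\infty^{\rm ERM}(x)|\le C/m .$$

Our main result shows that the constant $c-2$ cannot be increased.

**Theorem 4.** *Let the training set be generic and $\zeta\kappa>c-2$. There are an algorithm with budget $\zeta$ and constants $b,c_0,C>0$, independent of $m$, such that the following holds with high probability. The training risk is at most $C(t+1)^{-b}$ for all $t$, the parameters converge, and*
$$\|f_\infty-f_\infty^{\rm ERM}\|_{L^2(\mathbb B)}\ge c_0 .$$

Here is the intuition. Suppose the squared amplitude of the residual is of order $t^{-b}$. The output weights oscillate along with the residual, so the gradient of a hidden weight has a non-oscillating part of order $t^{-b}/m$. Momentum carries an impulse received at time $t$ for about $t$ further steps. The total displacement is therefore of order $m^{-1}\sum_t t^{1-b}$.

Fitting the data requires only $b>0$, whereas keeping the features in place requires $b>2$. The algorithm of Theorem 4 sustains an exponent $b\in(0,2)$ for order $m^{1/(2-b)}$ steps and then fixes the weights at $q$.

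## 4 Can the worst group benefit?

The proof also identifies the direction in which the predictor moves. Let $\phi(w)=(\sigma(w^\top\bar x_i))_{i\le n}$, and let $B(w)$ be the $d\times n$ matrix with columns $\sigma'(w^\top\bar x_i)\bar x_i$. For a symmetric matrix $M$, define
$$J_M(x)=-\mathbb E_w\Big[(\alpha^\top\phi)\Big(\operatorname{tr}(BMB^\top)\,\sigma(w^\top\bar x)+\sigma'(w^\top\bar x)\,\bar x^\top BM\phi\Big)\Big],$$
$$D_M=J_M-k(\cdot,X)\Theta^{-1}J_M(X).$$
The function $D_M$ vanishes at the training inputs. Write $D_k$ for $D_M$ when $M$ is the orthogonal projector onto the line through $Q^{1/2}o_k$.

Let the test groups be finitely many distributions $\mathcal P_l$ on $\mathbb B\times\mathbb R$ with finite second moments. The worst-group risk is $\mathcal R_{\max}(f)=\max_l\frac12\mathbb E_{\mathcal P_l}(f(x)-y)^2$.

**Theorem 5.** *Let the training set be generic. Suppose there is a $k$ with $(o_{k,i}^2)_i\ne q$ such that*
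$$\mathbb E_{\mathcal P_l}\big[(f^*(x)-y)D_k(x)\big]<0$$
*for every group $l$ attaining $\mathcal R_{\max}(f^*)$. Then there are $\zeta,c_0>0$, independent of $m$, and an algorithm with budget $\zeta$ that with high probability converges to an interpolator satisfying*
$$\mathcal R_{\max}(f_\infty)\le\mathcal R_{\max}(f_\infty^{\rm ERM})-c_0 .$$

Lemma 11 shows that $D_k\not\equiv0$. The inequality in the hypothesis therefore holds, for example, if one group has uniform inputs labeled by $f^*+D_k$ and the other groups are labeled by $f^*$. Both labelings agree with the training set.

## 5 Conclusion

For shallow tanh networks trained with momentum $t/(t+c)$ on generic data, convergence of the weights does not force agreement with ERM. The critical speed is $(c-2)/(\kappa t)$, which is strictly more demanding than the speed needed by the linearized model.

Our results have several limits. They do not cover equality at either threshold, constant momentum, or Nesterov's look-ahead gradient. The gap $c_0$ may be small. Finally, the algorithms in Theorems 4 and 5 are built for the purpose, and we do not claim that Group DRO behaves like them.

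## References

Anonymous. Understanding overfitting in reweighting algorithms for worst-group performance. Double-blind submission.

F. V. Atkinson and W. N. Everitt. Bounds for the point spectrum for a Sturm–Liouville equation. *Proc. Roy. Soc. Edinburgh A*, 1978.

K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.

Z. Bu, S. Xu, and K. Chen. A dynamical view on optimization algorithms of overparameterized neural networks. *AISTATS*, 2021.

J. Byrd and Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.

F. Caporali, J. M. Altschuler, and B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475, 2026.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

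W. A. Harris and D. A. Lutz. Asymptotic integration of adiabatic oscillators. *J. Math. Anal. Appl.*, 1975.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

A. Kiselev, Y. Last, and B. Simon. Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Comm. Math. Phys.*, 1998.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

W. Liu. Criteria for embedded eigenvalues for discrete Schrödinger operators. *Int. Math. Res. Not.*, 2021.

H. Papazov, S. Pesme, and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

H. Rubin and P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.*, 1957.

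S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.

J. von Neumann and E. Wigner. Über merkwürdige diskrete Eigenwerte. *Phys. Z.*, 1929.

J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. *ICML*, 2021.

R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

## A Proofs

**Notation.** Constants may depend on the training set, on $q,\eta,c,\zeta$, and on the exponent $\gamma$ and the function $g$ chosen below. They never depend on $m$, on $t$, or on the realized weights. A subscript marks any further dependence.

Write $\Delta x_t=x_{t+1}-x_t$ and $\mathcal Dx_t=\Delta x_t-\rho_t\Delta x_{t-1}$. Let $p_0=1$ and $p_t=\rho_1\cdots\rho_t\asymp(t+1)^{-c}$. The identity $(t+1)p_t-(t+2)p_{t+1}=(c-1)p_{t+1}$ gives
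$$\sum_{t>s}p_t=\frac{(s+1)p_s}{c-1}.\tag{4}$$

Write $\operatorname{diag}(q^{(t)})=Q(I+Z_t)$. Having budget $\zeta$ means that the diagonal of $tZ_t$ lies in $\zeta\mathcal Z$ for $t\ge1$. We first study the recursion
$$\mathcal Dr_t=-\eta H_tQ(I+Z_t)r_t+N_t,\tag{5}$$
where $H_t$ is symmetric, and we put $\delta_t=\|H_t-\Theta\|$. The linearized model satisfies (5) with $H_t=\Theta$ and $N_t=0$. Lemma 9 will give (5) for the network.

### A.1 A normal form for the residual

Let $y_t=Q^{1/2}r_t/\sqrt{p_t}$ and $E_t=\rho_t^{-1/2}\eta Q^{1/2}H_tQ^{1/2}$. By (G2), $E$ has simple spectrum. So for large $t$ and small $\delta_t$, the eigenvalues $\lambda_{t,k}=2-2\cos\omega_{t,k}$ of $E_t$ and its unit eigenvectors $o_{t,k}$ near $o_k$ are Lipschitz functions of $E_t$. Write $\boldsymbol\omega_t=(\omega_{t,k})_k$ and $\boldsymbol\omega=(\omega_k)_k$. Define $P_t$ from $E_t$ as $P$ was defined from $E$, and set
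$$z_{t,k}=\frac{o_{t,k}^\top(e^{\mathrm i\omega_{t,k}}y_t-y_{t-1})}{\sqrt{\lambda_{t,k}\sin\omega_{t,k}}},\qquad e_t=\|\Delta H_t\|\,|z_t|+\frac{|N_t|}{\sqrt{p_t}} .$$
Since $(2-2\cos\omega)/\sin\omega=2\tan(\omega/2)$, we have
$$y_t=P_t\operatorname{Im}z_t,\qquad \sqrt{p_t}\,|z_t|\asymp|r_t|+|r_{t-1}|.\tag{6}$$

**Lemma 6.** *For large $t$ and small $\delta_t,\delta_{t+1}$,*
$$z_{t+1}=U_{\boldsymbol\omega_t}\big(z_t-P^\top Z_tP\operatorname{Im}z_t\big)+O\big((t^{-2}+\delta_t\|Z_t\|)|z_t|+e_t\big).\tag{7}$$

*Proof.* Multiplying (5) by $Q^{1/2}/\sqrt{\rho_tp_t}$ gives
$$\sqrt{\rho_{t+1}/\rho_t}\;y_{t+1}-(\rho_t^{1/2}+\rho_t^{-1/2})y_t+y_{t-1}=-E_t(I+Z_t)y_t+O(|N_t|/\sqrt{p_t}).$$
The two scalar coefficients are $1+O(t^{-2})$ and $2+O(t^{-2})$.

For a scalar recursion $y_{t+1}=2y_t\cos\omega-y_{t-1}+F$, one has
$$e^{\mathrm i\omega}y_{t+1}-y_t=e^{\mathrm i\omega}(e^{\mathrm i\omega}y_t-y_{t-1}+F).$$
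Apply this in each eigendirection of $E_t$, with forcing $-E_tZ_ty_t$. This gives (7) with $P_t$ in place of $P$, and with $z_{t+1}$ computed from $E_t$ in place of $E_{t+1}$. Both replacements fit in the stated error, because $\|P_t-P\|=O(1/t+\delta_t)$ and $\|\Delta E_t\|=O(t^{-2}+\|\Delta H_t\|)$. ∎

### A.2 Proof of Theorem 2

We first bound the growth that any weights can produce.

**Lemma 7.** *Let $2\gamma>\zeta\kappa$. There are $t_1$ and $\delta>0$ such that, if $t\ge t_1$ and $\delta_s\le\delta$ for all $s\le t$, then*
$$t^{-\gamma}|z_t|\le C\Big(|z_{t_1}|+\sum_{t_1\le s<t}s^{-\gamma}e_s\Big).$$

*Proof.* Regard the realized weights and kernels as fixed. Then (7) reads $z_{s+1}=L_sz_s+O(e_s)$, with real-linear maps
$$L_s=U_{\boldsymbol\omega_s}(I-P^\top Z_sP\operatorname{Im})+O(s^{-2}+\delta/s).$$
Since $2(P\operatorname{Re}z)^\top Z_sP\operatorname{Im}z=\sum_i(Z_s)_{ii}\operatorname{Im}[(Pz)_i^2]$ and $\mathcal Z=-\mathcal Z$,
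$$|L_sz|^2\le|z|^2+\frac1s\Big(\zeta h(z)+O(1/s+\delta)|z|^2\Big).$$

Pick $\kappa'\in(\zeta\kappa,2\gamma)$. By (G2) and Weyl's theorem, the sequence $j\boldsymbol\omega$ is equidistributed in $\mathbb T^n$. By equicontinuity on the unit sphere, there is an integer $N$ such that
$$\frac\zeta N\sum_{j<N}h(U_{j\boldsymbol\omega}z)\le\kappa'|z|^2\qquad\text{for all }z.$$
For $j\le N$ we have $L_{s+j-1}\cdots L_s=U_{j\boldsymbol\omega}+O_N(1/s+\delta)$. Therefore
$$\|L_{s+N-1}\cdots L_s\|^2\le1+\frac Ns\big(\kappa'+O_N(1/s+\delta)\big)\le\Big(\frac{s+N}s\Big)^{2\gamma}$$
for large $s$ and small $\delta$. Thus $\|L_{t-1}\cdots L_s\|\le C(t/s)^\gamma$, and variation of constants finishes the proof. ∎

Next we show that this growth is attainable. Let $g:\mathbb T^n\to\zeta\mathcal Z$ be a trigonometric polynomial satisfying
$$g(\psi+\tfrac\pi2\mathbf 1)=-g(\psi).\tag{8}$$
Define real-linear operators on $\mathbb C^n$ by
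$$G(\psi)z=-U_{-\psi}P^\top\operatorname{diag}(g(\psi))P\operatorname{Im}(U_\psi z),\qquad S=\mathbb E_\psi G(\psi).$$
Write $\operatorname{Im}\xi=(\xi-\bar\xi)/(2\mathrm i)$. The complex-linear part of $G$ has mean zero by (8), so
$$Sz=\Sigma\bar z,\qquad \Sigma=\frac1{2\mathrm i}\,\mathbb E_\psi\big[U_{-\psi}P^\top\operatorname{diag}(g(\psi))PU_{-\psi}\big]=\Sigma^\top.\tag{9}$$
Hence $S$ is symmetric for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Its spectrum is symmetric about zero, because $S(\mathrm iz)=-\mathrm iSz$.

We call $g$ a **$\gamma$-pump** if the largest eigenvalue of $S$ is $\gamma>0$, and we let $\Pi$ be the orthogonal projector onto that eigenspace. To run the pump from a time $t_1>2\zeta$, choose $\psi_{t_1}$ and set
$$q_i^{(t)}=q_i\big(1+g_i(\psi_t)/t\big),\qquad \psi_{t+1}=\psi_t+\boldsymbol\omega_t .\tag{10}$$
These are probability vectors within the budget, and $q^{(t)}_i\ge q_i/2$. Put $\hat z_t=U_{-\psi_t}z_t$.

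**Lemma 8.**

*(i) A $\gamma$-pump exists whenever $0<2\gamma<\zeta\kappa$.*

*(ii) Run a $\gamma$-pump on $[t_1,t)$, with $t_1$ large and $\delta_s$ small for $s\le t$. Suppose that $\iota:=1/t_1+\sum_{t_1\le s<t}\delta_s/s\le1$. Then, with $C,\gamma'>0$ independent of $t_1$,*
$$\big|(t_1/t)^\gamma\hat z_t-\Pi\hat z_{t_1}\big|\le C\big(\iota+(t_1/t)^{\gamma'}\big)|z_{t_1}|+C\sum_{t_1\le s<t}(t_1/s)^\gamma e_s .$$

*(iii) Run the linearized model with constant weights $q$ up to time $t_1$. There is $c_1>0$ such that, for all large $t_1$, we have $|z_{t_1}|\le1/c_1$, and some choice of $\psi_{t_1}$ gives $|\Pi\hat z_{t_1}|\ge c_1$.*

*Proof.* (i) Let $z^*$ attain $\kappa$, and put $\Lambda_i(\psi)=-\operatorname{Im}[(PU_\psi z^*)_i^2]$. Then
$$\operatorname{Re}\langle z^*,Sz^*\rangle=\tfrac12\mathbb E_\psi[g^\top\Lambda].$$
Choose a measurable $g_0:\mathbb T^n\to\zeta\mathcal Z$ that maximizes $g_0^\top\Lambda$ pointwise, so that $\mathbb E[g_0^\top\Lambda]=\zeta\kappa$. The function $\Lambda$ satisfies (8). We may therefore replace $g_0(\psi)$ by $\frac12(g_0(\psi)-g_0(\psi+\frac\pi2\mathbf 1))$ without changing this mean.

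The Fejér means of $g_0$ are then trigonometric polynomials satisfying (8). They take values in the convex set $\zeta\mathcal Z$ and converge to $g_0$ in $L^1$. For one of them the largest eigenvalue of $S$ exceeds $\gamma$. Scaling it down gives a $\gamma$-pump.

(ii) By (7) and (10), $\hat z_{s+1}=(I+G(\psi_s)/s)\hat z_s$ up to an error
$$O\big((s^{-2}+\delta_s/s)|z_s|+e_s\big).\tag{11}$$
View $G$ as a real $2n\times2n$ matrix and expand $G(\psi)-S=\sum_{l\ne0}G_le^{\mathrm il\cdot\psi}$, which is a finite sum. By (G2), the real matrix
$$V(\psi,\boldsymbol\omega')=\sum_{l\ne0}\frac{G_le^{\mathrm il\cdot\psi}}{e^{\mathrm il\cdot\boldsymbol\omega'}-1}$$
is smooth for $\boldsymbol\omega'$ near $\boldsymbol\omega$. It satisfies $V(\psi+\boldsymbol\omega',\boldsymbol\omega')-V(\psi,\boldsymbol\omega')=G(\psi)-S$.

Put $\xi_s=(I-V(\psi_s,\boldsymbol\omega_s)/s)\hat z_s$. Since $|\Delta\boldsymbol\omega_s|=O(s^{-2}+\|\Delta H_s\|)$, we obtain $\xi_{s+1}=(I+S/s)\xi_s$, again up to the error (11).

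Now divide by $\prod_{s=t_1}^{t-1}(1+\gamma/s)=(1+O(1/t_1))(t/t_1)^\gamma$. The operators $(I+S/s)/(1+\gamma/s)$ are contractions. Their product over $[t_1,t)$ is $\Pi+O((t_1/t)^{\gamma'})$, where $\gamma'$ is the gap between the two largest distinct eigenvalues of $S$. The relative errors in (11) sum to $O(\iota)$, so the discrete Grönwall inequality gives the claim.

(iii) With constant weights the modes decouple. By (G3), the pair $(o_k^\top y_t,o_k^\top y_{t-1})$ is nonzero at $t=1$. It stays nonzero, because $\rho_t>0$ allows the recursion to be solved backwards. The computation in Lemma 6, applied to one mode, gives $|z_{t+1,k}|=(1+O(t^{-2}))|z_{t,k}|$. So each $|z_{t,k}|$ has a positive limit.

Take a unit vector $z'$ in the range of $\Pi$. Choose $\psi_{t_1}$ so that the coordinates of $\hat z_{t_1}$ have the same arguments as those of $z'$. Then
$$|\Pi\hat z_{t_1}|\ge\sum_k|z'_k||z_{t_1,k}|\ge\min_k|z_{t_1,k}|.\qquad∎$$

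*Proof of Theorem 2.* Here $\delta_t=e_t=0$. If $\zeta\kappa<c$, choose $2\gamma\in(\zeta\kappa,c)$. Lemma 7 and (6) give $r_t=O(t^{\gamma-c/2})\to0$, so $A_t=\Theta^{-1}(Y+r_t)\to\alpha$.

If $\zeta\kappa>c$, choose $2\gamma\in(c,\zeta\kappa)$. Use constant weights until a large time $t_1$, and a $\gamma$-pump afterwards. By Lemma 8, $|z_t|$ is eventually at least a positive multiple of $t^\gamma$. Hence $|r_t|+|r_{t-1}|\to\infty$. ∎

### A.3 The motion of the neurons

Put $u_j=\sqrt m\,v_j$. We drop the neuron index and write $\langle\cdot\rangle$ for the average over neurons. Let $\phi_t=\phi(w_t)$, $B_t=B(w_t)$ and $K_t=\langle\phi_t\phi_t^\top\rangle$. The maps $\phi$ and $B$ are bounded and Lipschitz.

Define $A_t$ by (3), using the residuals of the network. Then (1) becomes
$$\mathcal Du_t=\phi_t^\top\mathcal DA_t,\qquad \mathcal Dw_t=\frac{u_t}mB_t\,\mathcal DA_t,\qquad Y+r_t=\langle u_t\phi_t\rangle.\tag{12}$$
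The tangent kernel is $H_t=K_t+\frac1m\langle u_t^2B_t^\top B_t\rangle$, and $H_0=K_0$. From now on $m$ is large and we work on the event $\delta_0\le m^{-1/3}$, which has high probability by Chebyshev's inequality. Set $\hat\alpha=K_0^{-1}Y$ and $\tilde A_t=A_t-\hat\alpha$.

For $0<\gamma<c/2$ and $T\in\{1,2,\dots,\infty\}$, define
$$a_t=\sqrt{p_t}\,\min(t+1,T)^\gamma,\qquad \nu_t=\frac{a_t+ta_t^2}m,\qquad \varepsilon=\sum_{t\ge0}\nu_t,\qquad \chi=\frac1m\sum_{t\ge0}(a_t+ta_t^3).$$
Constants below do not depend on $T$. The sequence $a_t^2/p_t$ is nondecreasing, $a_{t+1}\asymp a_t$, and $a_t\le Ca_s$ for $s\le t$. In particular,
$$1+t^2a_t^2\le1+C\sum_{s\le t}sa_s^2\le Cm\varepsilon.$$
Since $\varepsilon\ge1/m$, it follows that
$$\nu_t^2\le C\varepsilon a_t^2/m,\qquad \nu_t\le C\varepsilon a_t.\tag{13}$$

**Lemma 9.** *Suppose that $|r_t|\le Ra_t$ for $t\le\tau$, and that $\varepsilon$ is sufficiently small in terms of $R$. Then for $t\le\tau$ and every neuron,*
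$$|A_t|+|u_t|\le C_R,\qquad|\Delta A_t|\le C_Ra_t,\qquad|\Delta w_t|+|\Delta u_t-\phi_t^\top\Delta A_t|\le C_R\nu_t.$$
*Moreover, (5) holds for $t\le\tau$, with $\|\Delta H_t\|\le C_R\nu_t$ and $|N_t|\le C_Ra_t\nu_t$.*

*Proof.* We use induction on $t$. Assume that, for all $s<t$ and all neurons,
$$|\Delta w_s|+|\Delta u_s-\phi_s^\top\Delta A_s|\le C_1\nu_s.$$
The constant $C_1$ is chosen at the end, and $\varepsilon$ is then taken so that $C_1\varepsilon$ is small. The other constants in this proof may depend on $R$ but not on $C_1$.

*Step 1: bounds on $A$ and $u$.* Let $A_{\max}=\max_{s\le t}|A_s|$. Summing
$$\Delta(u-\phi^\top A)_s=\Delta u_s-\phi_s^\top\Delta A_s-\Delta\phi_s^\top A_{s+1}$$
gives, for $s\le t$,
$$u_s=\phi_0^\top A_s+O\big(C_1\varepsilon(1+A_{\max})\big),\qquad Y+r_s=K_0A_s+O\big(C_1\varepsilon(1+A_{\max})\big).\tag{14}$$
Hence $A_{\max}\le C$ and $|u_s|\le C$. For $s<t$ we also have
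$$\Delta r_s=\langle\phi_s\Delta u_s+u_{s+1}\Delta\phi_s\rangle=K_s\Delta A_s+O(C_1\nu_s),\tag{15}$$
where $K_s=K_0+O(C_1\varepsilon)$. By (13), the increments $\Delta A_s,\Delta u_s,\Delta w_s$ are therefore $O(a_s)$ for $s<t$. Equation (3) then gives $\Delta A_t=O(a_t)$ as well.

*Step 2: summation by parts.* If sequences $\Xi$ and $F$ satisfy $\Xi_s-\rho_s\Xi_{s-1}=F_s\mathcal DA_s$ for $s\le t$, then
$$\Xi_t=F_t\Delta A_t-p_t\sum_{s<t}\frac{\Delta F_s\,\Delta A_s}{p_s}.\tag{16}$$
Indeed, $(\Xi_s-F_s\Delta A_s)/p_s$ vanishes at $s=0$ and has increments $-\Delta F_s\Delta A_s/p_s$. If $F_s=O(1)$ and $\Delta F_s=O(a_s)$, then (16) and the monotonicity of $a_s^2/p_s$ give $\Xi_t=O(m\nu_t)$.

Taking $\Xi=m\Delta w$ and $F=uB$ shows that $|\Delta w_s|\le C\nu_s$ for all $s\le t$. Taylor's formula then gives
$$\mathcal D\phi_s=\frac{u_s}mB_s^\top B_s\,\mathcal DA_s+O(\nu_s^2).\tag{17}$$

*Step 3: the output weights.* Define
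$$W_s=\Delta u_s-\phi_s^\top\Delta A_s+\tilde A_s^\top\Delta\phi_s.$$
Equation (12) gives the exact identity $W_s-\rho_sW_{s-1}=\tilde A_s^\top\mathcal D\phi_s$. Insert (17). By (13), the remainders contribute
$$O\Big(p_t\sum_{s\le t}\nu_s^2/p_s\Big)=O(\varepsilon\nu_t)$$
to $W_t$. Apart from this error, $mW_t$ is given by (16) with $F=u\tilde A^\top B^\top B$. Thus $W_t=O(\nu_t)$, and so $|\Delta u_t-\phi_t^\top\Delta A_t|\le C\nu_t$. Choosing $C_1$ large closes the induction.

*Step 4: the residual.* Average the product rule
$$\mathcal D(u\phi)_t=\phi_t\mathcal Du_t+u_t\mathcal D\phi_t+\Delta u_t\Delta\phi_t+\rho_t\Delta u_{t-1}\Delta\phi_{t-1}$$
over the neurons. By (12) and (17), this gives $\mathcal Dr_t=H_t\mathcal DA_t+O(a_t\nu_t)$, which is (5). Finally, $\|\Delta H_t\|\le C(\nu_t+a_t/m)\le2C\nu_t$. ∎

Define $\hat k,\hat f^*,\hat J_M,\hat D_M$ like $k,f^*,J_M,D_M$, with $\mathbb E_w$ replaced by the average over the initial neurons, $\Theta$ by $K_0$, and $\alpha$ by $\hat\alpha$. The summands are bounded, and they are Lipschitz in $x$ with an integrable constant. By the uniform law of large numbers, $\hat f^*\to f^*$ and $\hat D_M\to D_M$ in probability, uniformly on $\mathbb B$ and over bounded sets of $M$.

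**Lemma 10.** *If the hypotheses of Lemma 9 hold for all $t$, then the network converges to an interpolator. Uniformly on $\mathbb B$,*
$$f_\infty=\hat f^*+\hat D_M+O_R(\varepsilon^2+\chi),\qquad M=\frac1{(c-1)m}\sum_{t\ge0}(t+1)\,\Delta A_t\Delta A_t^\top .$$
*In particular, $M=O_R(\varepsilon)$ and $f_\infty=\hat f^*+O_R(\varepsilon)$.*

*Proof.* Constants here may depend on $R$. The increments of $A$, $u$ and $w$ are summable, and $r_t\to0$. By (14),
$$\tilde A_t=O(a_t+\varepsilon),\qquad u_t=\hat\alpha^\top\phi_0+O(a_t+\varepsilon).$$
Consequently,
$$\Delta(uB)_s=(\phi_0^\top\Delta A_s)B_0+O(\varepsilon a_s),$$
$$\Delta(u\tilde A^\top B^\top B)_s=(\hat\alpha^\top\phi_0)\,\Delta A_s^\top B_0^\top B_0+O\big((a_s+\varepsilon)a_s\big).$$
Insert these in (16), sum over $t$, and use (4). Writing $\simeq$ for equality up to $O(\varepsilon^2+\chi)$, we obtain
$$w_\infty-w_0\simeq-B_0M\phi_0,\qquad\sum_tW_t\simeq-(\hat\alpha^\top\phi_0)\operatorname{tr}(B_0MB_0^\top).$$

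Next,
$$\Delta(u-\phi^\top\tilde A)_t=W_t-(\tilde A_t+\tilde A_{t+1})^\top\Delta\phi_t.$$
The last terms sum to $O(\sum_t(a_t+\varepsilon)\nu_t)=O(\chi+\varepsilon^2)$. Also $(\phi_\infty-\phi_0)^\top\tilde A_\infty=O(\varepsilon^2)$. Therefore
$$u_\infty\simeq\phi_0^\top A_\infty-(\hat\alpha^\top\phi_0)\operatorname{tr}(B_0MB_0^\top).$$

Expanding $f_\infty(x)=\langle u_\infty\sigma(w_\infty^\top\bar x)\rangle$ around $w_0$ gives $f_\infty\simeq\hat k(\cdot,X)A_\infty+\hat J_M$. The condition $f_\infty(X)=Y$ gives $A_\infty\simeq K_0^{-1}(Y-\hat J_M(X))$. Substituting proves the formula. The last assertion follows because $\chi=O(\varepsilon)$. ∎

### A.4 Nondegeneracy and the proof of Proposition 1

The next lemma separates the training inputs by the complex poles of tanh, a device also used by Fefferman (1994).

**Lemma 11.** *Under (G1), $\Theta$ is positive definite. If in addition every $\alpha_i$ is nonzero, there is $c_2>0$ such that $\|D_M\|_{L^2(\mathbb B)}\ge c_2\operatorname{tr}M$ for all $M\succeq0$.*

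*Proof.* Fix $i$. By (G1), there is $\hat w\in\mathbb R^d$ with $\hat w^\top\bar x_i=1$ and with $\hat w^\top\bar x_l$ irrational for every $l\ne i$. The functions $s\mapsto\phi_l(s\hat w)$ are meromorphic. At $s=\mathrm i\pi/2$, the $i$-th has a simple pole and the others are regular. So the $\phi_l$ are linearly independent, and $\Theta\succ0$.

By linearity and compactness, it remains to show that $D_M\not\equiv0$ for every nonzero $M\succeq0$. Gaussian integration by parts gives $J_M(x)=\mathbb E_w[\Psi(w)\sigma(w^\top\bar x)]$, where
$$\Psi=\alpha^\top B^\top BM\phi+(\alpha^\top\phi)\sum_l\Big(|\bar x_l|^2\sigma''(w^\top\bar x_l)-(w^\top\bar x_l)\,\sigma'(w^\top\bar x_l)\Big)(M\phi)_l .$$
Hence $D_M(x)=\mathbb E_w[(\Psi-\beta^\top\phi)\sigma(w^\top\bar x)]$, with $\beta=\Theta^{-1}J_M(X)$.

Suppose $D_M\equiv0$, and differentiate repeatedly at $x=0$. Every derivative of tanh is bounded, and those of odd order are nonzero at the origin. So the odd function $\Psi-\beta^\top\phi$ is orthogonal to every polynomial in Gaussian $L^2$, and it vanishes identically.

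Choose $i$ with $M_{ii}>0$, and restrict to the line $w=s\hat w$ above. Since $\sigma'=1-\sigma^2$ and $\sigma''=2\sigma^3-2\sigma$, the function $\Psi-\beta^\top\phi$ is a polynomial in $\phi_i$ whose coefficients are regular at $s=\mathrm i\pi/2$. Its leading term is $3\alpha_iM_{ii}|\bar x_i|^2\phi_i^5$. It therefore has a pole of order five, which is a contradiction. ∎

*Proof of Proposition 1.* Condition (G1) holds almost everywhere. Given the inputs, (G3) excludes finitely many hyperplanes of labels.

For (G2), fix pairwise non-parallel directions and vary the $n$ input norms in $(0,1)^n$. Each entry of $\Theta$ is the integral of a fixed bounded function against a nondegenerate Gaussian density in one or two dimensions. It is therefore real-analytic in the norms. For $l\in\mathbb Z^n\setminus\{0\}$, put
$$F_l=\prod_{l'}\big(1-e^{\mathrm il'\cdot\boldsymbol\omega}\big),$$
where $l'$ runs over all signed permutations of $l$. This is a symmetric polynomial in the $\cos\omega_k$, hence a polynomial in the entries of $E$, hence analytic in the norms. It suffices to show that no $F_l$ vanishes identically.

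We use induction on $n\ge1$, allowing positive weights whose sum is at most one. Choose the first $n-1$ norms so that (G2) holds for those inputs, and let the last norm tend to zero. One frequency tends to zero through positive values, and the others tend to the frequencies of the smaller training set.

If $l'$ has a nonzero coefficient on one of these other frequencies, then the limit of $l'\cdot\boldsymbol\omega$ lies outside $2\pi\mathbb Z$. Otherwise, $l'\cdot\boldsymbol\omega$ is small and nonzero. So $F_l\ne0$ when the last norm is small. Fubini's theorem completes the proof. ∎

### A.5 Proof of Theorem 3

Choose $2\gamma\in(\zeta\kappa,c-2)$ and $T=\infty$. Then $a_t^2\asymp(t+1)^{2\gamma-c}$, and so $\varepsilon=O(1/m)$.

Suppose that $|r_t|\le Ra_t$ for $t\le\tau$. By Lemma 9 and (6),
$$\delta_{t+1}\le\delta_0+C_R\sum_{s\le t}\nu_s,\qquad e_t\le C_R\,\nu_t\min(t+1,T)^\gamma\qquad(t\le\tau),\tag{18}$$
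where the second bound applies once $z_t$ is defined.

Take $t_1$ from Lemma 7. For large $m$, recursion (5) bounds the residuals up to time $\min(t_1,\tau+1)$ by a constant independent of $R$. Lemma 7 and (18) then give
$$|r_t|\le(R_0+C_R\varepsilon)a_t\qquad(t\le\tau+1),$$
with $R_0\ge|Y|$ independent of $R$. Take $R=R_0+1$ and $m$ large. By induction, $|r_t|\le Ra_t$ for all $t$. Lemma 10 now gives $f_\infty=\hat f^*+O(1/m)$, uniformly over the weights.

The same argument, with uniform $q$ and $\zeta=0$, gives
$$f_\infty^{\rm ERM}=\hat f^*+O(1/m).\tag{19}$$
Since $\hat f^*$ does not depend on the weights, the theorem follows. ∎

### A.6 Proof of Theorem 4

**The algorithm.** Choose $\gamma$ with $c-2<2\gamma<\min(c,\zeta\kappa)$, and take a $\gamma$-pump from Lemma 8(i). Put
$$b=c-2\gamma\in(0,2),\qquad T=\big\lceil(\varepsilon_0m)^{1/(2-b)}\big\rceil .$$
Use the weights (10) for $t_1\le t<T$, and the weights $q$ at all other times. The frequencies $\boldsymbol\omega_t$ are computed from the current tangent kernel $H_t$. If they are ever undefined, use $q$ from then on; this will not occur on our event. The initial phase $\psi_{t_1}$ is the one given by Lemma 8(iii).

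Let $z^\circ$ be the value of $\Pi\hat z_{t_1}$ in the linearized model, so that $c_1\le|z^\circ|\le1/c_1$. Fix a tolerance $\vartheta\in(0,c_1/2]$. We choose, in this order, $t_1$ large, $t_2\ge t_1$ large, $R$ large, $\varepsilon_0$ small, and finally $m$ large.

**The size of the errors.** We have $a_t\asymp(t+1)^{-b/2}$ for $t\le T$, and $a_t\asymp T^\gamma t^{-c/2}$ for $t\ge T$. Thus $\sum_ta_t\asymp T^{1-b/2}$ and $\sum_tta_t^2\asymp T^{2-b}$, which gives $\varepsilon\asymp\varepsilon_0$.

Moreover, $\chi\to0$ as $m\to\infty$. Indeed, $m^{-1}\sum_t a_t=O(m^{-1/2})$. For every fixed $t'$, we also have $m^{-1}\sum_t ta_t^3\le O_{t'}(1/m)+C\varepsilon\,(t')^{-b/2}$.

**The residual.** Suppose that $|r_t|\le Ra_t$ for $t\le\tau$, so that (18) holds. On the fixed interval up to time $\min(t_1,\tau+1)$, the coefficients of (5) tend to those of the linearized model as $m\to\infty$, and so do the residuals. For $t_1\le t\le\min(\tau+1,T)$, (18) gives
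$$\sum_{t_1\le s<t}\frac{\delta_s}s\le m^{-1/3}\log T+\frac{C_R}m\sum_{1\le s\le T}s^{1-b}\le o(1)+C_R\varepsilon_0,$$
$$\sum_{t_1\le s<t}(t_1/s)^\gamma e_s\le C_R\,t_1^\gamma\varepsilon_0.$$
Lemma 8(ii) therefore gives $|z_t|\le C(t/t_1)^\gamma$ in this range, with $C$ independent of $R$.

After time $T$ we have $Z_t=0$. By (7) and (18), for $T\le t\le\tau+1$ and every $k$,
$$\big||z_{t,k}|-|z_{T,k}|\big|\le C_R(1/T+\varepsilon_0)T^\gamma.\tag{20}$$

By (6), these bounds give $|r_t|\le R_0a_t$ for $t\le\tau+1$, with $R_0\ge|Y|$ independent of $R$. Taking $R=R_0$ closes the induction. So the training risk is $O((t+1)^{-b})$, and the parameters converge by Lemma 10. Applying Lemma 8(ii) once more, our order of choices ensures that
$$\big|(t_1/t)^\gamma\hat z_t-z^\circ\big|\le\vartheta\qquad(t_2\le t\le T).\tag{21}$$

**The limit.** By (21) and (6), $|r_t|+|r_{t-1}|\ge t_1^{-\gamma}a_t/C$ for $T/2\le t\le T$. Since $q_i^{(t)}\ge q_i/2$, equation (3) gives $|r_t|\le C(|\Delta A_t|+|\Delta A_{t-1}|)$. Hence the matrix $M\succeq0$ of Lemma 10 satisfies
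$$\operatorname{tr}M\ge c_3\,t_1^{-2\gamma}\varepsilon_0,\tag{22}$$
where $c_3>0$ does not depend on $\vartheta$, $t_1$ or $\varepsilon_0$.

Lemma 10 and (19) give, uniformly on $\mathbb B$,
$$f_\infty-f_\infty^{\rm ERM}=D_M+O_R(\varepsilon_0^2)+o_{\mathbb P}(1).\tag{23}$$
By Lemma 11 and (22), $\|D_M\|_{L^2(\mathbb B)}\ge c_2c_3t_1^{-2\gamma}\varepsilon_0$. For small fixed $\varepsilon_0$ this term dominates. The theorem follows with $c_0=\frac12c_2c_3t_1^{-2\gamma}\varepsilon_0$. ∎

### A.7 Proof of Theorem 5

The vectors $(o_{k,i}^2)_i$ and $q$ are distinct and both sum to one. So there is $g_0\in\mathbb R^n$ with $q^\top g_0=0$ and $\sum_ig_{0,i}o_{k,i}^2\ne0$.

Take $g(\psi)=g_0\cos2\psi_k$, which satisfies (8). By (9), the only nonzero entry of $\Sigma$ is $\Sigma_{kk}$. Rescale $g_0$ so that $|\Sigma_{kk}|=\gamma:=(c-1)/2$, and let $\zeta=\max_i|g_{0,i}|$. Then $g$ is a $\gamma$-pump, and $z^\circ$ is supported on coordinate $k$. Run the algorithm of Appendix A.6 with this pump.

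By (20) and (21), for all $t\ge t_2$ the other coordinates of $z_t$ are at most $C\vartheta t_1^{-\gamma}a_t/\sqrt{p_t}$. Our order of choices allows us to assume $\|P_t-P\|\le\vartheta$ for these $t$. By (6), $Q^{1/2}r_t$ is then within $C\vartheta t_1^{-\gamma}a_t$ of the line through $o_k$.

By (13) and (15),
$$\Delta A_t=\Theta^{-1}\Delta r_t+O_R\big((\varepsilon_0+\delta_0)a_t\big).$$
The vector $\Theta^{-1}Q^{-1/2}o_k$ is parallel to $Q^{1/2}o_k$. For small $\varepsilon_0$ and large $m$, it follows that $\Delta A_t$ is within $C\vartheta t_1^{-\gamma}a_t$ of the line through $Q^{1/2}o_k$ for all $t\ge t_2$.

Let $M_k$ be the orthogonal projector onto that line. The times $t<t_2$ contribute $o(1)$ to $M$, so
$$\operatorname{tr}\big((I-M_k)M\big)\le C\vartheta^2t_1^{-2\gamma}\varepsilon_0+o(1).$$
Together with (22) and $M\succeq0$, this gives $M/\operatorname{tr}M=M_k+O(\vartheta)$. By (19) and (23), uniformly on $\mathbb B$,
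$$f_\infty^{\rm ERM}=f^*+o_{\mathbb P}(1),\qquad f_\infty=f^*+(\operatorname{tr}M)\big(D_k+O(\vartheta)\big)+O_R(\varepsilon_0^2)+o_{\mathbb P}(1).$$

Choose $\vartheta$ small compared with the negative expectations in the hypothesis, and then choose $\varepsilon_0$ small. By (22), the risk of every group attaining $\mathcal R_{\max}(f^*)$ falls by at least a positive multiple of $\varepsilon_0$. The risks of the other groups change by $O_R(\varepsilon_0)$, so they remain a fixed distance below $\mathcal R_{\max}(f^*)$. Since $\mathcal R_{\max}(f_\infty^{\rm ERM})\to\mathcal R_{\max}(f^*)$ in probability, the theorem follows. ∎
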